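\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{asmtn}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\C}{\mathcal C}
\newcommand{\V}{\mathcal V}
\newcommand{\HH}{\mathcal H}
\newcommand{\one}{\mathbf 1}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\FNP}{\mathrm{FNP}}
\title{Exact control of false discovery and nondiscovery rates for large-scale sequential data with unknown distributions, at the smallest limiting sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Many experiments deliver $m$-variate observations one at a time, with a hypothesis attached to each coordinate. For this problem \citet{RDB23} proposed a data-driven rule that controls the false discovery and nondiscovery rates in the limit $m\to\infty$. Its stopping time converges to the same constant $n_0$ as that of their oracle rule. We construct data-driven rules that control both rates for every $m$, every configuration of true hypotheses and every pair of distributions in an arbitrary model. For every dominated model we determine, outside a null set of error levels, the smallest limiting stopping time compatible with uniform high-probability control of the two error proportions, and we attain it with one rule. For i.i.d.\ streams and a pilot sample of size three, this limit equals $n_0$ even if the null and alternative distributions are both unknown. When only the two rates are constrained, we find the limit of the smallest expected sample size available to an oracle. It is strictly below $n_0$ whenever $n_0$ exceeds the pilot size. A second data-driven rule with exact control attains this limit for i.i.d.\ streams, given that at least one signal is present.
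\end{abstract}

\section{Introduction}

Studies in genomics, imaging and public health often test thousands of hypotheses together. Wrong rejections are usually measured by the false discovery rate (FDR) of \citet{BH95}, and wrong acceptances by the false nondiscovery rate (FNR) of \citet{GW02}. For a fixed sample size the trade-off between them is well understood in the two-group mixture model. \citet{SC07} showed that thresholding the local false discovery rate (lfdr) is optimal for the marginal versions of the rates. \citet{NW23} showed that the limiting trade-off between FDR and FNR themselves is the greatest convex minorant of the marginal one, while the marginal trade-off governs control with high probability.

To keep both rates below prescribed levels, one must let the data determine the sample size. Sampling may end at different times in different streams, as in \citet{BS20}, or at one common time, as in \citet{SF17}, \citet{HB21} and \citet{LS26}. The last three papers prove first- or second-order optimality for known distributions as the error levels tend to zero. Unknown distributions are allowed in the outlier tests of \citet{LNV14}, which aim at exact recovery among a fixed number of streams.

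We consider a common stopping time, fixed levels and a large number $m$ of streams. The closest work is \citet{RDB23}. Their oracle rule knows the distributions and the proportion of signals, and it controls the FDR and FNR averaged over the mixture model. Their Theorem~3 states that a plug-in version controls both rates as $m\to\infty$, provided that the lfdr is estimated consistently. Both stopping times converge to a constant $n_0$. Their data-driven rule has no guarantee for any finite $m$, and they leave optimality to future work.

This article settles both points. Its contributions are as follows. I.~We find the limit $N^*$ of the smallest expected sample size of an oracle, and show that in general $N^*<n_0$. II.~We give two data-driven rules that control the FDR and FNR for every $m$ and every configuration, in any model. III.~For every dominated model, identifiable or not, we find the smallest limiting stopping time under uniform high-probability control, and show that the first rule attains it. IV.~If the pilot sample identifies the model, the two rules have limiting expected sample sizes $n_0$ and $N^*$. This covers i.i.d.\ streams with a nonparametric null and a completely unspecified alternative. V.~We show that consistent estimation of the lfdr does not by itself make exact control possible.

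Several ideas are borrowed. Contribution I is a sequential counterpart of the convexification of \citet{NW23}. Our rules combine simultaneous bounds on error proportions \citep{GW04}, maximization over a confidence set \citep{BB94} and two-stage sampling \citep{St45}. The topology behind III is that of \citet{LS60}. That three conditionally independent measurements identify a two-component mixture is known; see \citet{HZ03} and \citet{VS19}.

Section~2 describes the model and Section~3 treats the oracle. Section~4 contains the data-driven rules and the main results. Section~5 compares them with existing rules, and Section~6 gives examples. The proofs are in Appendices A--F.

\section{Model Description}

Stream $i\in[m]=\{1,\dots,m\}$ is a real sequence $X^i=(X^i_1,X^i_2,\dots)$ of observations or test statistics. A \emph{model} $\M$ is any set of pairs $P=(P_0,P_1)$ of laws on $\RR^{\mathbb N}$. For $\theta\in\{0,1\}^m$, under $\PP_{\theta,P}$ the streams are independent and $X^i\sim P_{\theta_i}$. Dependence within a stream is unrestricted. We test $\theta_i=0$ against $\theta_i=1$ for each $i$.

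Let $\Theta=[0,1]\times\M$. For $\eta=(\pi,P)\in\Theta$, the two-group mixture model $\PP_\eta$ draws the $\theta_i$ independently from Bernoulli$(\pi)$. Put
\[
\nu_0=(1-\pi)P_0,\qquad \nu_1=\pi P_1,\qquad Q=\nu_0+\nu_1 .
\]
Primes and subscripts on $\eta$ carry over to these measures, and $Qf$ means $\int f\,dQ$.

Fix a pilot size $k\ge1$ and levels $\alpha,\beta\in(0,1)$. A test $(T,\delta)$ consists of a stopping time $T\ge k$ and a decision $\delta\in\{0,1\}^m$ based on the first $T$ observations of all streams. Both may use independent randomization. With $R=\sum_i\delta_i$, let
\[
\FDP=\frac{\sum_i(1-\theta_i)\delta_i}{R\vee1},\qquad
\FNP=\frac{\sum_i\theta_i(1-\delta_i)}{(m-R)\vee1},
\]
both taken to be zero if $T=\infty$. Their expectations are the FDR and FNR. We use two classes of tests:
\begin{align*}
\Delta_m(\eta)&=\{(T,\delta):E_\eta\FDP\le\alpha,\ E_\eta\FNP\le\beta\},\\
\Delta_m(\M)&=\{(T,\delta):E_{\theta,P}\FDP\le\alpha,\ E_{\theta,P}\FNP\le\beta\ \text{ for all }\theta\text{ and all }P\in\M\}.
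\end{align*}
The first is open to an oracle who knows $\eta$. We call membership of the second \emph{exact control}. Averaging over $\theta$ gives $\Delta_m(\M)\subseteq\Delta_m(\eta)$ for every $\eta$.

A \emph{filter} of length $|\varphi|=n\ge k$ is a measurable map $\varphi:\RR^n\to[0,1]$, applied to the first $n$ observations of a stream. It defines the decision $\delta^\varphi_i=\one\{U_i<\varphi(X^i)\}$, where the $U_i$ are independent uniform variables on $(0,1)$. Its marginal error rates are
\[
a_\eta(\varphi)=\frac{\nu_0\varphi}{Q\varphi},\qquad
b_\eta(\varphi)=\frac{\nu_1(1-\varphi)}{Q(1-\varphi)},\qquad 0/0=0 .
\]
A filter is \emph{nondegenerate} if $\varphi\equiv0$, $\varphi\equiv1$ or $0<Q\varphi<1$. Every filter has the same length and rates as a nondegenerate one. Define, with $\min\emptyset=\infty$,
\begin{equation}\label{n0}
n_0(\eta)=\min\{|\varphi|:a_\eta(\varphi)<\alpha,\ b_\eta(\varphi)<\beta\},
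\end{equation}
and define $n_0^-(\eta)$ in the same way with weak inequalities. By the Neyman--Pearson lemma, \eqref{n0} is the constant of \citet{RDB23} in their standard case: $\alpha<1-\pi$, $\beta<\pi$, and a sufficient statistic whose lfdr has a continuous, strictly increasing distribution function.

Throughout, $c$ and $C$ denote positive constants that may depend on $\eta$ but not on $m$.

\section{Oracle rule with the smallest expected sample size}

\begin{asmtn}\label{a1}
$0<\pi<1$, and $P_0$ and $P_1$ are mutually singular.
\end{asmtn}

Singularity says that an infinitely long stream reveals its state. It gives filters whose two rates are arbitrarily small, so $n_0<\infty$. An oracle may draw a filter at random and then sample up to its length. This suggests the quantity
\begin{equation}\label{N}
N^*(\eta)=\inf\Big\{\sum_jw_j|\varphi_j|:\ \sum_jw_ja_\eta(\varphi_j)\le\alpha,\ \sum_jw_jb_\eta(\varphi_j)\le\beta\Big\},
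\end{equation}
where the infimum is over finite lists of filters and probability vectors $w$. The first theorem shows that no sequential test does better in the limit.

\begin{theorem}\label{t1}
Under Assumption \ref{a1},
\[
\lim_{m\to\infty}\ \inf_{(T,\delta)\in\Delta_m(\eta)}E_\eta T=N^*(\eta).
\]
Further, there is a constant $\Lambda<\infty$ such that $\liminf_mE_\eta(T\wedge\Lambda)\ge N^*(\eta)$ for all sequences of tests with $\limsup_m E_\eta\FDP\le\alpha$ and $\limsup_m E_\eta\FNP\le\beta$. The infimum in \eqref{N} is attained, and $N^*<n_0$ whenever $n_0>k$.
\end{theorem}

The proof is in Appendix A.

\section{Data-driven rules under the two-group mixture model}

\subsection{Rules with exact control}

A \emph{probe} of length $n$ and order $l$ is a measurable map $g:(\RR^n)^l\to[0,1]$, applied to the first $n$ observations of $l$ streams. A filter is also a probe of order one. Write $Qg$ for $Q^{\otimes l}g$, and let
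\[
\hat g=m^{-l}\sum_{i_1,\dots,i_l\in[m]}g(X^{i_1},\dots,X^{i_l}).
\]
Our rules have two inputs, fixed before sampling. Put $\epsilon_m=(\alpha\wedge\beta)/(4m)$.
\begin{itemize}
\item A \emph{dictionary}: a finite set $\F_m$ of filters and a finite set $\G_m$ of probes, with $J_m=|\F_m|+|\G_m|\ge1$.
\item A \emph{backup}: a test $(\tau,\delta^\tau)$ with $\PP_{\theta,P}(\tau<\infty,\delta^\tau\ne\theta)\le\epsilon_m$ for all $\theta$ and $P\in\M$. It serves only to ensure termination, and $\tau\equiv\infty$ is allowed.
\end{itemize}
Let $\rho_m=\{\log(4J_m/\epsilon_m)/(2m)\}^{1/2}$, and let $\rho_m(g)=l\rho_m+l^2/m$ for a probe of order $l$. At time $n$ we use the confidence set
\[
\C_n=\{\eta'\in\Theta:\ |Q'g-\hat g|<\rho_m(g)\text{ for all }g\in\G_m\text{ of length at most }n\}.
\]
For $x\ge0$ and real $y$ put $q(x,y)=x/(x+y_+)$. This function is nondecreasing in $x$, nonincreasing in $y$, and locally Lipschitz where $x+y_+>0$. Define the inflated rates
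\[
a^\rho_\eta(\varphi)=q(\nu_0\varphi+\rho,\ \nu_1\varphi-\rho),\qquad
b^\rho_\eta(\varphi)=q\big(\nu_1(1-\varphi)+\rho,\ \nu_0(1-\varphi)-\rho\big),
\]
except that $a^\rho_\eta(\varphi)=0$ if $\varphi\equiv0$ and $b^\rho_\eta(\varphi)=0$ if $\varphi\equiv1$. Finally, with $\sup\emptyset=0$, set
\[
A_n(\varphi)=\sup_{\eta'\in\C_n}a^{\rho_m}_{\eta'}(\varphi),\qquad
B_n(\varphi)=\sup_{\eta'\in\C_n}b^{\rho_m}_{\eta'}(\varphi).
\]
These bounds are nonincreasing in $n$. They are lower semicontinuous functions of the finitely many $\hat g$, hence measurable. The working levels are $\alpha_m=\alpha-2\epsilon_m$ and $\beta_m=\beta-2\epsilon_m$.

\begin{algorithm}[ht]
\caption{The sequential rule $(T_1,\delta^{(1)})$.}
\begin{algorithmic}
\For{$n=k,k+1,\dots$}
\If{some $\varphi\in\F_m$ has $|\varphi|\le n$, $A_n(\varphi)\le\alpha_m$ and $B_n(\varphi)\le\beta_m$}
\State Stop and report $\delta^\varphi$ for the first such $\varphi$.
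\ElsIf{$\tau=n$}
\State Stop and report $\delta^\tau$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{The two-stage rule $(T_2,\delta^{(2)})$.}
\begin{algorithmic}
\State At time $k$, minimize $\sum_\varphi w_\varphi|\varphi|$ over probability vectors $w$ on $\F_m$, subject to
\State \qquad $\sum_\varphi w_\varphi A_k(\varphi)\le\alpha_m$ and $\sum_\varphi w_\varphi B_k(\varphi)\le\beta_m$.
\If{this linear program is feasible}
\State Draw $\varphi$ from the lexicographically first minimizer, stop at $|\varphi|$ and report $\delta^\varphi$.
\Else
\State Stop at $\tau$ and report $\delta^\tau$.
\EndIf
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{l1}
For every $\theta$ and $P\in\M$, with $\PP_{\theta,P}$-probability at least $1-\epsilon_m$,
\[
\FDP(\delta^\varphi)\le A_n(\varphi)\quad\text{and}\quad\FNP(\delta^\varphi)\le B_n(\varphi)\qquad\text{for all }\varphi\in\F_m,\ n\ge k.
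\]
Also, $\PP_\eta(|\hat g-Qg|>\gamma)\le Ce^{-cm}$ for each fixed $\eta$, probe $g$ and $\gamma>0$.
\end{lemma}

All lemmas are proved in Appendix F. The bounds in Lemma~\ref{l1} hold also when $|\varphi|>n$. This is what allows Algorithm~2 to commit to a filter before its data have been seen.

\begin{theorem}\label{t2}
For every model, dictionary, backup and $m\ge1$, both rules belong to $\Delta_m(\M)$, and both stop whenever $\tau<\infty$. The first rule also satisfies
\[
\PP_{\theta,P}(\FDP>\alpha\text{ or }\FNP>\beta)\le2\epsilon_m\qquad\text{for all }\theta\text{ and }P\in\M .
\]
\end{theorem}

The proof is in Appendix B.

\subsection{The smallest limiting stopping time in an arbitrary model}

A sequence of tests has \emph{uniform exceedance control} if, for each $\gamma>0$,
\begin{equation}\label{exc}
e_m(\gamma):=\sup_{\eta'\in\Theta}\PP_{\eta'}(\FDP>\alpha+\gamma\text{ or }\FNP>\beta+\gamma)\longrightarrow0 .
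\end{equation}
Algorithm~1 has this property. Such a test must guard against all parameters that it cannot yet distinguish from the true one. For a finite set $G$ of probes, let
\[
\V_\eta(G,\gamma)=\{\eta'\in\Theta:|Q'g-Qg|\le\gamma\text{ for all }g\in G\}.
\]
Define
\[
\bar a_\eta(\varphi)=\inf_{G,\gamma}\ \sup_{\eta'\in\V_\eta(G,\gamma)}a_{\eta'}(\varphi),\qquad
\bar b_\eta(\varphi)=\inf_{G,\gamma}\ \sup_{\eta'\in\V_\eta(G,\gamma)}b_{\eta'}(\varphi),
\]
where $\gamma>0$ and $G$ runs over the finite sets of probes of length at most $|\varphi|$. Let
\[
n_*(\eta)=\min\{|\varphi|:\bar a_\eta(\varphi)<\alpha,\ \bar b_\eta(\varphi)<\beta\},
\]
and define $n_*^-(\eta)$ with weak inequalities. Since $\eta\in\V_\eta(G,\gamma)$, we have $n_*\ge n_0$ and $n_*^-\ge n_0^-$. Call $\M$ \emph{dominated} if, for each $n$, all its laws of the first $n$ observations have densities with respect to one $\sigma$-finite measure.

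\begin{theorem}\label{t3}
\begin{enumerate}
\item[(a)] In any model, tests with uniform exceedance control satisfy $\PP_\eta(T=n)\to0$ for every $\eta\in\Theta$ and every $n<n_*^-(\eta)$.
\item[(b)] If $\M$ is dominated, there are dictionaries, not depending on $\eta$, such that
\[
\PP_\eta\{T_1>n_*(\eta)\}\le Ce^{-cm}\qquad\text{for every }\eta\in\Theta .
\]
\item[(c)] For each $\eta$, we have $n_*^-=n_*$ and $n_0^-=n_0$ for Lebesgue almost all $(\alpha,\beta)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix C. Thus, when $n_*^-=n_*$, the time $T_1$ converges to $n_*$ in probability, and no test satisfying \eqref{exc} stops earlier with nonvanishing probability.

\paragraph{Discussion:} The proof of (a) remains valid with $\Theta$ replaced by $\{\eta\}$. So even an oracle cannot stop before $n_0^-$ under exceedance control. In this sense the constant of \citet{RDB23} is optimal, and $n_*-n_0$ is the price of not knowing $\eta$.

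The price has a simple form if $P_0$ is known. Let $\underline\pi_n$ and $\overline\pi_n$ be the lower and upper limits of $\pi'$ over the shrinking sets $\V_\eta(G,\gamma)$, with probes of length at most $n$. For $|\varphi|=n$ and $0<Q\varphi<1$, taking $\varphi\in G$ gives
\[
\bar a_\eta(\varphi)=\frac{(1-\underline\pi_n)P_0\varphi}{Q\varphi},\qquad
\bar b_\eta(\varphi)=1-\frac{(1-\overline\pi_n)P_0(1-\varphi)}{Q(1-\varphi)} .
\]
Controlling false discoveries therefore uses a lower bound on $\pi$, and controlling false nondiscoveries uses an upper bound.

\subsection{Matching the best oracle}

\begin{asmtn}\label{a2}
Whenever $\eta_r\in\Theta$ and the law of $(X_1,\dots,X_k)$ under $Q_r$ converges weakly to its law under $Q$, we have $\pi_r\to\pi$, and the finite-dimensional laws of $P_{j,r}$ converge weakly to those of $P_j$ for $j=0,1$.
\end{asmtn}

\begin{asmtn}\label{a3}
The backup satisfies $E_{\theta,P}\tau^2\le Cm^C$ for all $m$ and all $\theta\ne0$.
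\end{asmtn}

Both assumptions are needed only at the true $\eta$. Under them one dictionary serves all models, dominated or not. A \emph{standard} filter has the form
\[
\psi(x_1,\dots,x_n)=\min\{1,\ p(\arctan x_1,\dots,\arctan x_n)_+\},\qquad n\ge k,
\]
where $p$ is a polynomial with rational coefficients. Enumerate these filters as $\psi_1,\psi_2,\dots$ with $|\psi_1|=k$. The \emph{standard dictionary} is $\F_m=\G_m=\{\psi_j:j\le m,\ |\psi_j|\le k+m\}$.

\begin{theorem}\label{t4}
Use the standard dictionary, and let Assumptions \ref{a1}--\ref{a3} hold at $\eta$.
\begin{enumerate}
\item[(a)] $\PP_\eta(T_1>n_0)\le Ce^{-cm}$. If $n_0^-=n_0$, then $\PP_\eta(T_1=n_0)\to1$ and $E_\eta(T_1\mid\theta\ne0)\to n_0$.
\item[(b)] For all levels, $E_\eta(T_2\mid\theta\ne0)\to N^*(\eta)$.
\end{enumerate}
The conditioning may be dropped if Assumption \ref{a3} holds also for $\theta=0$.
\end{theorem}

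The proof is in Appendix D.

\subsection{Unknown null and alternative distributions}

Let $\HH_0$ be a weakly closed set of distributions on $\RR$, such as a single law, all laws symmetric about zero, or all laws with median zero. Let $\HH_1$ be any set disjoint from $\HH_0$, for instance its whole complement. Consider the i.i.d.\ model
\begin{equation}\label{iid}
\M=\{(F_0^{\otimes\mathbb N},F_1^{\otimes\mathbb N}):F_0\in\HH_0,\ F_1\in\HH_1\}.
\end{equation}
We assume no densities, no moments and no separation between the two classes.

The backup is as follows. Let $\hat F^i_n$ be the empirical distribution function of stream $i$, and let $\zeta_n=\{\log(4mn^2/\epsilon_m)/(2n)\}^{1/2}$. Distances between distribution functions are in the supremum norm. At time $n$, mark $i$ as a signal if $\operatorname{dist}(\hat F^i_n,\HH_0)>\zeta_n$. Mark $i$ as null if $\operatorname{dist}(\hat F^i_n,\HH_1)>\zeta_n$, or if $\|\hat F^i_n-\hat F^j_n\|>2\zeta_n$ for some $j$ marked as a signal. Stop at the first $n\ge k$ at which all streams are marked, and reject those marked as signals.

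\begin{lemma}\label{l2}
This test is a backup, and $E_{\theta,P}\tau^2\le C\log^2(m+1)$ for all $\theta\ne0$. The bound holds also for $\theta=0$ if $\operatorname{dist}(F_0,\HH_1)>0$.
\end{lemma}

\begin{theorem}\label{t5}
Consider the model \eqref{iid} with this backup.
\begin{enumerate}
\item[(a)] Let $k\ge3$, or let $k\ge2$ if $\HH_0$ is a single law. Then Assumptions \ref{a1}--\ref{a3} hold at every $\eta$ with $0<\pi<1$. Hence, with the standard dictionary, both rules have exact control, stop almost surely for every $m$ and $\theta\ne0$, and satisfy the conclusions of Theorem \ref{t4} at all such $\eta$.
\item[(b)] Let $k\ge3$. Suppose that $\HH_0\cup\HH_1$ is covered by at most $e^{H_m}$ total variation balls of radius $u_m$, and that $\xi_m=u_m+\{(H_m+\log m)/m\}^{1/2}\to0$. Then there are dictionaries such that, at every $\eta$ with $0<\pi<1$,
\[
E_\eta(T_2\mid\theta\ne0)\le N^*(\eta)+O(\xi_m).
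\]
\end{enumerate}
\end{theorem}

The proof is in Appendix E. One can take $\xi_m$ of order $(\log m/m)^{1/2}$ for families that are Lipschitz in a bounded finite-dimensional parameter, and of order $m^{-s/(2s+1)}$ for an $s$-H\"older ball of densities on $[0,1]$. We do not claim that these rates are sharp.

\paragraph{Discussion:} The exception for $\theta=0$ cannot be avoided. Suppose that $F_0$ is a total variation limit of members of $\HH_1$, and take any test in $\Delta_m(\M)$. Under $\theta=0$, FDR control gives $\PP(T<\infty,R>0)\le\alpha$. If all streams are signals, FNR control gives $\PP(T\le n,R=0)\le\beta$. Letting $F_1\to F_0$ and then $n\to\infty$ shows that under $\theta=0$ the test stops with probability at most $\alpha+\beta$.

A pilot of size one does not suffice, even for a known null. Let $\HH_1$ be the complement of $\{F_0\}$, and let $\alpha<1-\pi$. The parameter with $\pi'=1$ and $F_1'=(1-\pi)F_0+\pi F_1$ gives $X_1$ the same law as $\eta$ does. So a filter of length one has $\bar b_\eta=1$ unless $Q\varphi=1$, in which case $a_\eta=1-\pi$. Thus $n_*^-\ge2$, although $n_0$ may equal $1$.

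\section{Comparison with existing competitors}

Theorem~3 of \citet{RDB23} bounds the limits of the two rates, averaged over $\theta$, at a fixed $\eta$. The error at finite $m$ can be substantial. Their Table~1 reports an FNR of $13.96\%$ at the nominal level $10\%$ with $m=1000$ (their Example~3, $\pi=0.8$). In the model \eqref{iid}, Algorithm~1 has the same limiting stopping time, controls both rates for each $m$ and $\theta$, and does not need a known null law. When $n_0>k$, Algorithm~2 has a limiting expected sample size strictly below $n_0$, the limit for their oracle. By Theorem~\ref{t1}, no test with even asymptotic control improves on it.

The gap rule of \citet{SF17} and \citet{HB21} has finite-sample control, but it needs both densities and the number of signals. With the threshold of \citet{HB21}, its stopping time diverges with $m$ \citep[Lemma~4]{RDB23}. The data-driven procedure of \citet{NW23} is for a fixed sample size, and its guarantee is asymptotic.

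Our rules have limitations too. Like the fixed-sample oracle of \citet{NW23}, Algorithm~2 gains by letting the error proportions vary from run to run. Algorithm~1 is the appropriate rule when that is unacceptable. Both use worst-case deviation bounds and suprema over the model, so we make no claim about computing cost or about efficiency at moderate $m$.

\section{Examples}

\textbf{Example 1 (the gap between $N^*$ and $n_0$):} Take the first example of \citet{RDB23}, with $F_0=N(0,1)$, $F_1=N(0.25,1)$, $\pi=0.2$, $\alpha=0.05$ and $\beta=0.1$, and let $k=2$. The equations $a_\eta=\alpha$ and $b_\eta=\beta$ correspond to type I and type II errors $1/136$ and $15/34$. Improving on both requires $\sqrt n/4>2.5875$, so $n_0=108$.

Now accept everything at time $2$ with probability $0.3$. Otherwise stop at $n=134$, and reject when $\sqrt n\,\bar X^i_n>2.182$. The second filter has $a_\eta\approx0.0710$ and $b_\eta\approx0.0570$. The mixture has rates $0.0497$ and $0.0999$, so $N^*\le94.4$.

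The ratio $n_0/N^*$ is unbounded in general. Let $\alpha<1-\pi$, $\beta<\pi$ and $\alpha/(1-\pi)+\beta/\pi\ge1$. Mixing the two constant filters gives $N^*=k$, whereas $n_0\to\infty$ as the normal mean under $F_1$ tends to zero.

\medskip
\textbf{Example 2 (unequal effects):} Let $X^i_n=\mu_i+\sigma Z^i_n$, with independent standard normal $Z^i_n$ and unknown $\sigma>0$. Null streams have $\mu_i=0$. For signals, $\mu_i$ is drawn from an unknown law $\Gamma$ on $\{|\mu|\ge\mu_0\}$, where $\mu_0>0$ is given. Theorem~\ref{t4} applies for $k\ge2$ and $0<\pi<1$, without conditioning.

Indeed, Assumption~\ref{a1} follows from the law of large numbers. For Assumption~\ref{a2}, convergence of the law of $X_1-X_2$ gives $\sigma_r\to\sigma$. Dividing the characteristic function of $X_1$ by $e^{-\sigma_r^2u^2/2}$ then shows that the laws of $\mu_i$ converge weakly. Since zero is isolated from $\{|\mu|\ge\mu_0\}$, we get $\pi_r\to\pi$ and $\Gamma_r\to\Gamma$. For the backup, mark $i$ as a signal if $|\hat F^i_n(0)-\frac12|>\zeta_n$, and as null if $\hat F^i_n(-\mu_0)<\frac12-\zeta_n$ and $\hat F^i_n(\mu_0)>\frac12+\zeta_n$. The proof of Lemma~\ref{l2} applies conditionally on the $\mu_i$, for every $\theta$, with $d=\Phi(\mu_0/\sigma)-\frac12$.

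\medskip
\textbf{Example 3 (consistency is not enough):} In Example~2 let $\sigma=1$, and require only that $\Gamma$ have no atom at zero. At each fixed $\eta$, the proportion $\pi$ can be estimated consistently by Fourier methods \citep{Jin08}, and the mixture density by kernel methods. So the lfdr can be estimated consistently, as \citet{RDB23} assume. Nevertheless, every test in $\Delta_m(\M)$ satisfies
\begin{equation}\label{imp}
\PP_\eta(T<\infty)\le\beta+\frac{\alpha+m^{-1/2}}{1-\pi}\qquad\text{whenever }\pi<1 .
\end{equation}
To see this, move the null mean from $0$ to $s\ne0$ and regard all streams as signals. This parameter lies in $\Theta$, and under it $\FNP=1$ on $\{T<\infty,R<m\}$. As $s\to0$, the law of the data up to time $n$ converges in total variation to its law under $\eta$. Hence $\PP_\eta(T\le n,R<m)\le\beta$ for all $n$. On $\{T<\infty,R=m\}$ we have $\FDP=1-m^{-1}\sum_i\theta_i$, so $(1-\pi)\PP_\eta(T<\infty,R=m)\le\alpha+m^{-1/2}$. This proves \eqref{imp}. Exact control with a finite stopping time is therefore impossible under the assumptions of \citet{RDB23} alone.

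\appendix

\section{Proof of Theorem 1}

\begin{proof}
We drop the subscript $\eta$. Let $N(x,y)$ be the value of \eqref{N} at levels $x,y\ge0$. It is convex and nonincreasing. By Assumption~\ref{a1} it is finite on $(0,\infty)^2$, and hence continuous there.

\emph{Upper bound.} By continuity, for any $s>0$ some mixture $(w_j,\varphi_j)$ has cost at most $N^*+s$ and satisfies both constraints strictly. Draw $j$ from $w$, stop at $|\varphi_j|$ and report $\delta^{\varphi_j}$. By the law of large numbers and bounded convergence, the FDR and FNR tend to $\sum w_ja(\varphi_j)<\alpha$ and $\sum w_jb(\varphi_j)<\beta$. So this test is in $\Delta_m(\eta)$ for large $m$.

\emph{Lower bound.} Let $(-\lambda_1,-\lambda_2)$ be a subgradient of $N$ at $(\alpha,\beta)$, so that $\lambda_1,\lambda_2\ge0$. Since $N(a(\varphi),b(\varphi))\le|\varphi|$, every filter satisfies
\begin{equation}\label{lag}
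|\varphi|+\lambda_1a(\varphi)+\lambda_2b(\varphi)\ge\Lambda:=N^*+\lambda_1\alpha+\lambda_2\beta .
\end{equation}
Fix $n\ge k$. Let $t=d\nu_0/dQ$ on $\RR^n$ and $t_i=t(X^i)$. The set
\[
Z_n=\{(\nu_0\varphi,\ \nu_1\varphi,\ \nu_0(1-\varphi),\ \nu_1(1-\varphi)):|\varphi|=n\}
\]
is convex, and it is compact because the filters form a weak-star compact subset of $L^\infty(Q)$. For $d\in\{0,1\}^m$ put
\[
z(d)=\frac1m\sum_i\big(t_id_i,\ (1-t_i)d_i,\ t_i(1-d_i),\ (1-t_i)(1-d_i)\big).
\]
For $v\in\RR^4$, the strong law gives, almost surely,
\[
\max_d\,v\cdot z(d)=\frac1m\sum_i\max\{v_1t_i+v_2(1-t_i),\ v_3t_i+v_4(1-t_i)\}\longrightarrow\max_{z\in Z_n}v\cdot z .
\]
These functions of $v$ are uniformly Lipschitz, so the convergence is uniform on the unit ball. By convexity of $Z_n$, $\max_d\operatorname{dist}(z(d),Z_n)\to0$ almost surely.

The function $\ell(z)=\lambda_1z_1/(z_1+z_2)+\lambda_2z_4/(z_3+z_4)$, with $0/0=0$, is lower semicontinuous on the simplex. By \eqref{lag}, $\ell\ge\Lambda-n$ on $Z_n$. Therefore the bounded variables $Y_{n,m}=(\Lambda-n-\min_d\ell(z(d)))_+$ tend to zero almost surely. Given the data up to time $n$ and the randomization, $\theta_i=0$ has probability $t_i$. Hence
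\[
E(n+\lambda_1\FDP+\lambda_2\FNP;\,T=n)=E\{n+\ell(z(\delta));\,T=n\}\ge\Lambda\PP(T=n)-EY_{n,m}.
\]
Sum over $k\le n<\Lambda$ and add $\Lambda\PP(T\ge\Lambda)$. This gives
\[
E(T\wedge\Lambda)+\lambda_1E\,\FDP+\lambda_2E\,\FNP\ge\Lambda-o(1)
\]
uniformly over all tests, which proves the lower bound.

\emph{Attainment.} Let $\mathcal K$ be the set of $(n,x,y)$ such that $a(\varphi)\le x\le1$ and $b(\varphi)\le y\le1$ for some filter of length $n$. Each section with $n$ fixed is compact, by compactness of $Z_n$ and lower semicontinuity of the two ratios. A minimizing sequence in \eqref{N} defines probability measures on $\mathcal K$ whose first coordinates have bounded means. They are tight, and a weak limit has mean at most $(N^*,\alpha,\beta)$ in each coordinate. The mean of a probability measure on $\mathcal K\subset\RR^3$ lies in the convex hull of $\mathcal K$. So a finite mixture attains $N^*$.

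Finally, if $n_0>k$, mix a filter attaining \eqref{n0} with a filter of length $k$, giving the latter a small positive weight. Both constraints still hold, and the cost is below $n_0$.
\end{proof}

\section{Proof of Theorem 2}

\begin{proof}
Fix $\theta$ and $P$. Let $\mathcal E$ be the event that the bounds of Lemma~\ref{l1} hold and that the backup does not stop with a wrong decision. Then $\PP_{\theta,P}(\mathcal E^c)\le2\epsilon_m$.

On $\mathcal E$, Algorithm~1 has $\FDP\le\alpha_m$ and $\FNP\le\beta_m$, whichever way it ends. This gives the exceedance bound. It also gives $E\,\FDP\le\alpha_m+2\epsilon_m=\alpha$, and likewise $E\,\FNP\le\beta$.

For Algorithm~2, with $\varphi$ the filter drawn,
\[
\FDP\le A_k(\varphi)\one\{\text{the program is feasible}\}+\one_{\mathcal E^c}.
\]
Given the pilot sample, the first term has expectation at most $\alpha_m$. So $E\,\FDP\le\alpha$, and the same argument applies to the FNR. Termination when $\tau<\infty$ is clear from the algorithms.
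\end{proof}

\section{Proof of Theorem 3}

\begin{proof}[Proof of (a)]
Suppose that $\PP_\eta(T=n)\ge c>0$ along a subsequence, to which we restrict $m$. We construct a filter of length $n$ with $\bar a_\eta\le\alpha$ and $\bar b_\eta\le\beta$, which shows that $n\ge n_*^-$. All measures are restricted to the first $n$ observations.

We use the following fact twice. If $L$ is a linear functional on the bounded measurable functions, and $0\le L(h)\le Qh$ for $h\ge0$, then $L(h)=Q(fh)$ for some measurable $0\le f\le1$. This follows from the duality of $L^1(Q)$ and $L^\infty(Q)$.

\emph{Step 1: a filter extracted from the tests.} For bounded measurable $h$ put
\[
L_m(h)=E_\eta\Big\{\frac1m\sum_i\delta_ih(X^i)\ \Big|\ T=n\Big\},
\]
and let $L(h)$ be its limit along a fixed free ultrafilter. We have $m^{-1}\sum_ih(X^i)\to Qh$ in $L^1$ and $\PP_\eta(T=n)\ge c$. So $0\le L(h)\le Qh$ for $h\ge0$, and $L(h)=Q(\varphi h)$ for a filter $\varphi$ of length $n$. Choose a nondegenerate version of $\varphi$.

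\emph{Step 2: a limit of indistinguishable parameters.} Suppose that $\bar a_\eta(\varphi)>\alpha'>\alpha$. For each pair $r=(G,\gamma)$ choose $\eta_r\in\V_\eta(G,\gamma)$ with $a_{\eta_r}(\varphi)>\alpha'$. Direct the pairs by increasing $G$ and decreasing $\gamma$. Along this net, $Q_rg\to Qg$ for every probe of length $n$ and of any order. By Tychonoff's theorem we may pass to a subnet along which $\nu_{0,r}h$ converges for every bounded measurable $h$. Since $\nu_{0,r}\le Q_r$, there is a function $0\le t\le1$ such that
\[
\nu_{0,r}h\to\tilde\nu_0h:=Q(th),\qquad\nu_{1,r}h\to\tilde\nu_1h:=Q((1-t)h).
\]
Under $\tilde\PP$, let the pairs $(\theta_i,X^i)$ be i.i.d.\ with $X^i\sim Q$ and $\tilde\PP(\theta_i=0\mid X^i)=t(X^i)$. The data have the same law under $\tilde\PP$ as under $\PP_\eta$.

\emph{Step 3: the tests remain valid under $\tilde\PP$.} This needs proof, since $\tilde\PP$ need not belong to the model. Fix $m$ and $\theta$, and put $\kappa_r=\bigotimes_i\nu_{\theta_i,r}$ and $\tilde\kappa=\bigotimes_i\tilde\nu_{\theta_i}$. Then $\kappa_r\to\tilde\kappa$ on measurable rectangles. Let $f:(\RR^n)^m\to[0,1]$ be measurable and let $s>0$. Choose a $[0,1]$-valued finite linear combination $f_s$ of indicators of rectangles with $Q^{\otimes m}|f-f_s|<s$. Now $\kappa_r\le Q_r^{\otimes m}$, $\tilde\kappa\le Q^{\otimes m}$, and $|f-f_s|$ is a probe of order $m$. Hence
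\[
\limsup_r|\kappa_rf-\tilde\kappa f|\le\lim_rQ_r^{\otimes m}|f-f_s|+Q^{\otimes m}|f-f_s|<2s .
\]
So $\kappa_rf\to\tilde\kappa f$. Apply this to the conditional probability, given $\theta$ and the data, of the event below, and sum over $\theta$. For every $m$ and $\gamma>0$ we obtain
\begin{equation}\label{transfer}
\tilde\PP(T=n,\ \FDP>\alpha+\gamma\text{ or }\FNP>\beta+\gamma)\le e_m(\gamma).
\end{equation}

\emph{Step 4: conclusion.} By \eqref{transfer},
\[
\PP_\eta(T=n)\,L_m(t-\alpha)=\tilde E\Big\{\frac Rm(\FDP-\alpha);\,T=n\Big\}\le\gamma+e_m(\gamma).
\]
Let $m\to\infty$ and then $\gamma\to0$. This gives $Q(\varphi t)\le\alpha Q\varphi$. Since $a_{\eta_r}(\varphi)>0$, the filter is not identically zero, and so $Q\varphi>0$. Therefore $a_{\eta_r}(\varphi)\to Q(\varphi t)/Q\varphi\le\alpha$, a contradiction. Thus $\bar a_\eta(\varphi)\le\alpha$.

The filter $\varphi$ was chosen before the net. If $\bar b_\eta(\varphi)>\beta$, repeat Steps 2--4 for the same filter, with $1-\delta_i$, $1-\varphi$, $1-t$ and $\beta$ in place of $\delta_i$, $\varphi$, $t$ and $\alpha$. This gives $Q\{(1-\varphi)(1-t)\}\le\beta Q(1-\varphi)$ and the same contradiction.
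\end{proof}

\begin{proof}[Proof of (b)]
There is nothing to prove if $n_*(\eta)=\infty$. Let $\Theta_n=\{\eta:n_*(\eta)=n\}$. Take $\eta^\circ\in\Theta_n$ and a filter $\varphi$ that attains $n_*(\eta^\circ)$. We may assume that $\varphi$ is nondegenerate at $\eta^\circ$. Indeed, if $Q^\circ\varphi=0$, the inequality $b_{\eta'}(0)=\pi'\le b_{\eta'}(\varphi)+Q'\varphi$ lets us replace $\varphi$ by $0$. The case $Q^\circ\varphi=1$ is symmetric.

When the denominators are positive,
\[
a^\gamma_{\eta'}(\varphi)\le a_{\eta'}(\varphi)+\frac{\gamma}{Q'\varphi},\qquad
b^\gamma_{\eta'}(\varphi)\le b_{\eta'}(\varphi)+\frac{\gamma}{Q'(1-\varphi)} .
\]
So there are $\gamma>0$ and a finite set $G\ni\varphi$ of probes of length at most $n$ such that
\begin{equation}\label{cert}
a^\gamma_{\eta'}(\varphi)\le\alpha-\gamma,\quad b^\gamma_{\eta'}(\varphi)\le\beta-\gamma\qquad\text{for all }\eta'\in\V_{\eta^\circ}(G,3\gamma).
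\end{equation}
Give $\Theta_n$ the pseudometric of total variation between the laws $Q$ of the first $n$ observations. Domination makes this space separable. The sets
\[
O(\eta^\circ)=\{\eta\in\Theta_n:|Qg-Q^\circ g|<\gamma\text{ for all }g\in G\}
\]
form an open cover of it, so countably many of them suffice. List the corresponding filters and probes over all $n$, adding a constant filter if the lists are empty. Let $\F_m$ and $\G_m$ contain the first $m$ entries of each list. Then $J_m\le2m$ and $\rho_m\to0$.

Now let $\eta\in\Theta_n$, and choose a listed $\eta^\circ$ with $\eta\in O(\eta^\circ)$. For large $m$, the dictionary contains its $\varphi$ and $G$, and the numbers $2\epsilon_m$, $\rho_m$ and $\rho_m(g)$, $g\in G$, are at most $\gamma$. By Lemma~\ref{l1}, with probability at least $1-Ce^{-cm}$ we have $|\hat g-Qg|\le\gamma$ for all $g\in G$. On that event $\C_n\subseteq\V_{\eta^\circ}(G,3\gamma)$. By \eqref{cert}, $A_n(\varphi)\le\alpha_m$ and $B_n(\varphi)\le\beta_m$, so $T_1\le n$.
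\end{proof}

\begin{proof}[Proof of (c)]
The set $S_n=\{(\alpha,\beta):n_*(\eta)\le n\}$ is open and is preserved by increasing either level. If $n_*^-=n<n_*$, then $(\alpha,\beta)$ lies on its boundary. This boundary meets each line of slope one in at most one point, so it is a null set. The same argument applies to $n_0$.
\end{proof}

\section{Proof of Theorem 4}

\begin{proof}
By the Stone--Weierstrass theorem, every continuous, compactly supported filter is a uniform limit of standard filters of the same length. This has two consequences. First, convergence of $Q_r\psi$ to $Q\psi$ for all standard $\psi$ of length $k$ implies weak convergence of the pilot laws. Second, standard filters are $L^1(Q)$-dense among filters of each length. As they include the constants $0$ and $1$, the two rates of any filter can be approximated by those of a nondegenerate standard filter of the same length.

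Fix a nondegenerate standard $\psi$ and $s>0$. We claim that
\begin{equation}\label{key}
\PP_\eta\{A_k(\psi)\le a_\eta(\psi)+s,\ B_k(\psi)\le b_\eta(\psi)+s\}\ge1-Ce^{-cm}.
\end{equation}
Let $G_r$ consist of the first $r$ standard filters of length $k$. For any choice of $\eta_r\in\V_\eta(G_r,2/r)$, the pilot laws converge weakly. Assumption~\ref{a2} gives $\pi_r\to\pi$ and $\nu_{j,r}\psi\to\nu_j\psi$. By nondegeneracy, $a^{1/r}_{\eta_r}(\psi)\to a_\eta(\psi)$ and $b^{1/r}_{\eta_r}(\psi)\to b_\eta(\psi)$. Hence, for some $r$,
\[
a^{1/r}_{\eta'}(\psi)\le a_\eta(\psi)+s,\quad b^{1/r}_{\eta'}(\psi)\le b_\eta(\psi)+s\qquad\text{for all }\eta'\in\V_\eta(G_r,2/r).
\]
For large $m$ we have $G_r\subseteq\G_m$ and $\rho_m+1/m\le1/r$. By Lemma~\ref{l1}, $\C_k\subseteq\V_\eta(G_r,2/r)$ with probability at least $1-Ce^{-cm}$. This proves \eqref{key}.

Both stopping times are at most $k+m+\tau$. So for any event $\Omega$ and $j=1,2$,
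\begin{equation}\label{ui}
E_\eta(T_j;\Omega^c,\theta\ne0)\le(k+m)\PP_\eta(\Omega^c)+\{E_\eta(\tau^2;\theta\ne0)\,\PP_\eta(\Omega^c)\}^{1/2}.
\end{equation}
By Assumption~\ref{a3}, this tends to zero if $\PP_\eta(\Omega^c)\le Ce^{-cm}$. Also $\PP_\eta(\theta=0)=(1-\pi)^m\to0$.

(a) Choose a nondegenerate standard filter of length $n_0$ with $a_\eta<\alpha$ and $b_\eta<\beta$. Since $A_n\le A_k$ and $B_n\le B_k$, \eqref{key} gives $\PP_\eta(T_1>n_0)\le Ce^{-cm}$. Theorems~\ref{t2} and \ref{t3}(a) give $\PP_\eta(T_1<n_0^-)\to0$. Together with \eqref{ui}, these prove (a).

(b) Let $s>0$. As in Appendix A, some mixture has cost at most $N^*+s$ and satisfies both constraints strictly. We may take its filters to be standard and nondegenerate. By \eqref{key}, with probability at least $1-Ce^{-cm}$ this mixture is feasible in Algorithm~2. On that event the conditional mean of $T_2$ given the pilot sample is at most $N^*+s$. By \eqref{ui}, $\limsup_mE_\eta(T_2\mid\theta\ne0)\le N^*+s$. Conversely, Theorems~\ref{t1} and \ref{t2} give
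\[
E_\eta(T_2\mid\theta\ne0)\ge E_\eta(T_2\wedge\Lambda)-\Lambda(1-\pi)^m\ge N^*-o(1).
\]
If Assumption~\ref{a3} covers $\theta=0$, the same argument works without the restriction to $\theta\ne0$.
\end{proof}

\section{Proof of Theorem 5}

We need a quantitative form of identification from three observations.

\begin{lemma}\label{l3}
In the model \eqref{iid} let $0<\pi<1$, and let $h:\RR\to[0,1]$ be measurable with $F_1h>F_0h$. There are $C,\gamma_0>0$, depending only on $\eta$ and $h$, with the following property. Let $\mathcal L$ be a class of measurable $[0,1]$-valued functions that contains $1$ and $h$. Let $\eta'$ satisfy $|Q'g-Qg|\le\gamma\le\gamma_0$ for all $g=f_1(x_1)f_2(x_2)f_3(x_3)$ with $f_1,f_2,f_3\in\mathcal L$. If $F_1'h<F_0'h$, relabel $(\pi',F_0',F_1')$ as $(1-\pi',F_1',F_0')$. Then
\[
|\pi'-\pi|\le C\gamma,\qquad|F_j'f-F_jf|\le C\gamma\quad(f\in\mathcal L,\ j=0,1).
\]
\end{lemma}

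\begin{proof}[Proof of (a)]
Assumption~\ref{a1} holds because $F_0\ne F_1$, and Assumption~\ref{a3} follows from Lemma~\ref{l2}. For Assumption~\ref{a2}, take a continuous $h$ with values in $[0,1]$ and $F_1h>F_0h$, and let the pilot laws of $\eta_r$ converge weakly to that of $\eta$.

If $k\ge3$, apply Lemma~\ref{l3} with $\mathcal L=\{1,h,f\}$ for each continuous $f:\RR\to[0,1]$. The relabelling does not depend on $f$, so the relabelled triples converge weakly to $(\pi,F_0,F_1)$. If relabelling occurred infinitely often, $F_1$ would be a weak limit of members of $\HH_0$. This is impossible, because $\HH_0$ is closed.

If $\HH_0=\{F_0\}$ and $k\ge2$, use instead the identities
\[
\frac{1-\pi}{\pi}=\frac{\operatorname{Cov}_Q\{h(X_1),h(X_2)\}}{\{E_Qh(X_1)-F_0h\}^2},\qquad
F_1f=F_0f+\frac{E_Qf(X_1)-F_0f}{\pi}.
\]
They hold also for $\eta_r$ when $r$ is large, and give $\pi_r\to\pi$ and $F_{1,r}\to F_1$. In both cases the finite products converge weakly as well.
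\end{proof}

\begin{proof}[Proof of (b)]
We use the sets of \citet{Ya85}. Let $\mathcal L_m$ contain the constant $1$ and the indicators of the first $m$ half-lines in an enumeration of all half-lines with rational endpoint. For each ordered pair $(\tilde F,\tilde F')$ of centres of the cover, add the indicator of a set $S$ with $\tilde F(S)-\tilde F'(S)=\mathrm{TV}(\tilde F,\tilde F')$. Let $\G_m$ consist of the products $f_1(x_1)f_2(x_2)f_3(x_3)$ from $\mathcal L_m$.

For each length $k\le n\le k+m$, put the constants $0$ and $1$ in $\F_m$. For each such $n$, each ordered pair of centres and each $x\in\{0,1/m,\dots,1\}$, add a most powerful level-$x$ test of $\tilde F^{\otimes n}$ against $\tilde F'^{\otimes n}$. Then $\log J_m=O(H_m+\log m)$, so $\rho_m=O(\xi_m)$.

Let $\Omega$ be the event that $|\hat g-Qg|\le3\rho_m$ for all $g\in\G_m$. By \eqref{mcd} below, $\PP_\eta(\Omega^c)\le2J_me^{-18m\rho_m^2}\le m^{-9}$. On $\Omega$, for large $m$, Lemma~\ref{l3} applies to each $\eta'\in\C_k$, with $\gamma=4\rho_m+1/m$ and $h$ the indicator of a fixed rational half-line. Take the set $S$ belonging to centres within $u_m$ of $F_j$ and of the relabelled $F_j'$. Then
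\[
\mathrm{TV}(F_j,F_j')\le4u_m+|F_j(S)-F_j'(S)|\le C\xi_m .
\]
As $F_1$ is at positive distance from $\HH_0$, no relabelling occurs for large $m$. Thus, on $\Omega$,
\begin{equation}\label{tv}
|\pi'-\pi|+\mathrm{TV}(F_0,F_0')+\mathrm{TV}(F_1,F_1')\le C\xi_m\qquad\text{for all }\eta'\in\C_k .
\end{equation}

Fix a filter $\varphi$ of length $n$ with $0<Q\varphi<1$. Choose centres $\tilde F_j$ within $u_m$ of $F_j$. Let $\varphi^*\in\F_m$ be their most powerful test at the level $\tilde F_0^{\otimes n}\varphi$, rounded up to the grid. Then
\[
P_0\varphi^*\le P_0\varphi+2nu_m+1/m,\qquad P_1\varphi^*\ge P_1\varphi-2nu_m .
\]
Combine this with \eqref{tv} and the monotonicity and local Lipschitz property of $q$. On $\Omega$ we obtain
\begin{equation}\label{rate}
A_k(\varphi^*)\le a_\eta(\varphi)+C\xi_m,\qquad B_k(\varphi^*)\le b_\eta(\varphi)+C\xi_m .
\end{equation}
For $\varphi\equiv0$ or $1$, \eqref{rate} holds with $\varphi^*=\varphi$.

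By Theorem~\ref{t1}, some finite mixture $(w_j,\varphi_j)$ of nondegenerate filters attains $N^*$. Take also a nondegenerate $\varphi_0$ with $a_\eta(\varphi_0)<\alpha$ and $b_\eta(\varphi_0)<\beta$. Give weight $K\xi_m$ to $\varphi_0^*$ and weight $(1-K\xi_m)w_j$ to $\varphi_j^*$. By \eqref{rate}, if $K$ is a large constant and $m$ is large, this vector is feasible in Algorithm~2 on $\Omega$. Its cost is $N^*+O(\xi_m)$. By \eqref{ui} and Lemma~\ref{l2}, the event $\Omega^c$ contributes $O(m^{-4})$.
\end{proof}

\section{Proof of Lemmas}

We use two classical inequalities. If $Y$ is a function of $m$ independent variables that changes by at most $b$ when one of them is changed, then \citep{McD89}
\begin{equation}\label{mcd}
\PP(|Y-EY|\ge x)\le2\exp\{-2x^2/(mb^2)\}.
\end{equation}
The empirical distribution function of $n$ independent draws from $F$ satisfies $\PP(\|\hat F_n-F\|>x)\le2e^{-2nx^2}$ \citep{Ma90}.

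\begin{proof}[\textbf{Proof of Lemma \ref{l1}}]
Let $\nu_0,\nu_1$ and $Q$ refer to the parameter $\eta_\theta=(m^{-1}\sum_i\theta_i,\,P)\in\Theta$. For a probe $g$ of order $l$, $Qg$ is the average of $(P_{\theta_{i_1}}\otimes\dots\otimes P_{\theta_{i_l}})g$ over all index tuples. At most a fraction $l^2/m$ of the tuples contain a repeated index, so $|E\hat g-Qg|\le l^2/m$. Changing one stream changes $\hat g$ by at most $l/m$. By \eqref{mcd},
\[
\PP_{\theta,P}\{|\hat g-Qg|\ge\rho_m(g)\}\le2e^{-2m\rho_m^2}.
\]
For $\varphi\in\F_m$ and $j=0,1$, the variable $v_j=m^{-1}\sum_{i:\theta_i=j}\delta^\varphi_i$ has mean $\nu_j\varphi$. By \eqref{mcd}, $|v_j-\nu_j\varphi|\ge\rho_m$ has probability at most $2e^{-2m\rho_m^2}$. The union of all these events has probability at most $4J_me^{-2m\rho_m^2}=\epsilon_m$.

Outside this union, $\eta_\theta\in\C_n$ for all $n$. By monotonicity of $q$,
\[
\FDP(\delta^\varphi)=q(v_0,v_1)\le a^{\rho_m}_{\eta_\theta}(\varphi)\le A_n(\varphi).
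\]
This includes $\varphi\equiv0$, which rejects nothing. The number of accepted streams of type $j$, divided by $m$, differs from $\nu_j(1-\varphi)$ by exactly $|v_j-\nu_j\varphi|$. So the bound on the FNP follows in the same way.

Under $\PP_\eta$ the streams are i.i.d.\ with the mixture law of $\eta$. The same bias bound and \eqref{mcd} give the last assertion.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{l2}}]
The probability that $\|\hat F^i_n-F_{\theta_i}\|>\zeta_n$ for some $i$ and $n$ is at most $\sum_n\epsilon_m/(2n^2)\le\epsilon_m$. Outside this event no null stream is marked as a signal. Each signal is within $\zeta_n$ of $\HH_1$ and within $2\zeta_n$ of every other signal, so no signal is marked as null. Hence the test is a backup.

Since $\HH_0$ is weakly closed, $d=\operatorname{dist}(F_1,\HH_0)>0$. Let $\theta\ne0$. Suppose that $\zeta_n<d/4$ and $\|\hat F^i_n-F_{\theta_i}\|\le d/4$ for all $i$. Each signal is then at distance at least $3d/4$ from $\HH_0$, and each null stream is at distance at least $d/2>2\zeta_n$ from each signal. So all streams are marked. It follows that $\PP_{\theta,P}(\tau>n)\le2me^{-nd^2/8}$ for all $n\ge C\log(m+1)$, which gives the moment bound. For $\theta=0$, argue in the same way with $d=\operatorname{dist}(F_0,\HH_1)$.
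\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{l3}}]
Put $D=F_1-F_0$. The observations of a stream are independent given its state, so under $Q$
\begin{align*}
M(f)&:=Ef(X_1)=F_0f+\pi Df,\\
V(f)&:=\operatorname{Cov}\{h(X_1),f(X_2)\}=\pi(1-\pi)\,Dh\,Df,\\
W&:=E\prod_{j=1}^3\{h(X_j)-M(h)\}=\pi(1-\pi)(1-2\pi)(Dh)^3 .
\end{align*}
The left sides are fixed polynomials in the numbers $Qg$. So their versions for $\eta'$ differ from them by at most $C\gamma$, uniformly in $f\in\mathcal L$. Since $V(h)>0$, a small $\gamma_0$ ensures $V'(h)>0$. Thus $0<\pi'<1$, and $D'h>0$ after relabelling. For both parameters,
\[
\frac{W}{V(h)^{3/2}}=\frac{1-2\pi}{\sqrt{\pi(1-\pi)}} .
\]
The right side is a diffeomorphism from $(0,1)$ onto $\RR$, so $|\pi'-\pi|\le C\gamma$. Finally,
\[
Df=\frac{V(f)}{\sqrt{\pi(1-\pi)V(h)}},\qquad F_0f=M(f)-\pi Df,\qquad F_1f=M(f)+(1-\pi)Df .
\]
Near the true values these expressions are Lipschitz in $(\pi,V(h),V(f),M(f))$, uniformly in $f$. This proves the lemma.
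\end{proof}

\end{document}
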